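\documentclass[a4paper,11pt]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmma}[thm]{Lemma}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\theoremstyle{remark}
\newtheorem{rmrk}[thm]{Remark}

\begin{document}

\title[Quadratic width suffices: a short proof]
{A monotone quantity shows that quadratic width suffices for gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that gradient descent fits $n$ data points at an exponential rate when a two-layer network with a smooth activation has more than $64c_1^2c_2^2n^2\ln(2n/\delta)/\lambda_0^2$ neurons, the threshold of Das and Golikov. The least eigenvalue of the Gramian matrix, minus a multiple of the norm of the residual, never decreases once it is nonnegative. This replaces the usual argument that confines the weights to a ball. The original statement is false for some inputs and for some scales of the labels; we give counterexamples and prove it with the corresponding corrections.
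\end{abstract}

\maketitle

\section{Introduction}

The training loss of a neural network is not convex, yet gradient descent drives it to zero when the network is wide enough. For two-layer ReLU networks and $n$ training points, Du et al.~\cite{Du} proved this at a width of order $n^6$, and Song \& Yang~\cite{SY} at a width of order $n^4$, up to logarithms and powers of the least eigenvalue $\lambda_0$ of a limiting Gramian matrix. For activations with two bounded derivatives, Das \& Golikov~\cite{DG} stated that the width $\Omega\big(\frac{n^2}{\lambda_0^2}\ln\frac n\delta\big)$ is enough. Oymak \& Soltanolkotabi~\cite{OS2} had earlier obtained a quadratic bound for such activations, with unit inputs and deterministic output weights.

These proofs have to break a circle. The loss decays as long as the Gramian matrix is well conditioned, the matrix is well conditioned as long as the weights stay near their initial values, and the weights stay there because the loss decays.

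The present note avoids the circle by comparing the eigenvalue with the residual directly. In one step the eigenvalue falls by at most a small multiple of the fall in the norm of the residual. Convergence then follows from a single inequality at initialization, and the distance from the initial weights never appears.

The theorem of \cite{DG} cannot be proved exactly as printed, because two of its assertions have counterexamples. We keep its class of activations, its initialization and its width, including the constant $64$. Subsection~\ref{sub:compare} says precisely what is changed.

\section{The model and statement of the main result}

\subsection{Set-up}
Let $x_1,\dots,x_n\in\IR^d$ be inputs with $\|x_i\|\le1$, and let $y_1,\dots,y_n$ be real responses with $|y_i|\le\kappa$. For $W=(w_1,\dots,w_m)\in\IR^{md}$, the network, its residual $R(W)\in\IR^n$ and its loss are
\[
f(W,x,a):=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma(w_r^Tx),\qquad
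R_i(W):=f(W,x_i,a)-y_i,\qquad L:=\tfrac12\|R\|^2 .
\]
The output weights $a_r\sim\mathrm{unif}\{-1,1\}$ and the initial input weights $W_0\sim N(0,\mathbb I_{md})$ are all independent. Only $W$ is trained, either by gradient descent $W_{k+1}=W_k-\eta\nabla L(W_k)$ or by the gradient flow $\dot W=-\nabla L(W)$ with $W(0)=W_0$.

\subsection*{Assumptions on the activation function}
Let $z\sim N(0,\mathbb I_d)$. As in \cite{DG}, the function $\sigma$ is twice differentiable, is not a polynomial, and satisfies
\[
|\sigma'|\le c_1,\qquad |\sigma''|\le c_2,\qquad \IE\big[\sigma(z^Tx_i)^2\big]\le c_3\quad(i=1,\dots,n).
\]
Put $D:=\sqrt{\kappa^2+c_3}$, and let $\lambda_0$ be the least eigenvalue of the matrix
\[
H^\infty_{pq}:=\IE\big[\sigma'(z^Tx_p)\sigma'(z^Tx_q)\big]\,x_p^Tx_q\qquad(p,q=1,\dots,n).
\]
We say that \emph{training succeeds} if, for all small enough $\eta>0$ and all $k,t\ge0$,
\begin{equation}\label{eq:success}
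L(W_k)\le\Big(1-\frac{\eta\lambda_0}{16}\Big)^kL(W_0)
\qquad\text{and}\qquad
L(W(t))\le e^{-\lambda_0t/16}L(W_0).
\end{equation}

\begin{theoremA}\label{thm:main}
In this set-up the following hold.
\begin{itemize}
\item[(a)] If the inputs are nonzero and $x_i\ne\pm x_j$ for $i\ne j$, then $\lambda_0>0$.

\item[(b)] Let $\lambda_0>0$, $0<\delta<1$ and $\ell:=\ln\frac{2n}\delta$. If
\begin{equation}\label{eq:width}
m>\frac{64c_1^2c_2^2n^2\ell}{\lambda_0^2},
\end{equation}
then training succeeds with probability at least $1-\frac\delta n-\varepsilon$, where
\[
\varepsilon:=\min\Big\{\frac{D^2}{4c_1^2\ell},\ 2\exp\Big(-\frac{3c_1^2\ell}{2(c_1^2+D^2)}\Big)\Big\}.
\]
Every step size $\eta\le1/(10c_1^2n)$ is small enough.

\item[(c)] Let $\lambda_0>0$, $0<\delta'<1$ and $C:=128c_2^2\max\{c_1^2,2D^2\}$. If $m>Cn^2\ln(\frac{2n}{\delta'})/\lambda_0^2$, then training succeeds with probability at least $1-\delta'$.
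\end{itemize}
\end{theoremA}

\subsection{Relation to the original statement}\label{sub:compare}
The three parts correspond to those of \cite[Theorem 4.6]{DG}.

Part (a) is asserted there for all distinct inputs. It fails when an input is zero, and it can fail when two inputs are opposite. Theorem~\ref{thm:main} covers all other inputs, parallel ones included. The Appendix decides the case of opposite inputs, so (a) is proved here whenever it is true.

Part (b) is asserted there with the width \eqref{eq:width} and the probability
\begin{equation}\label{eq:printed}
1-n\delta-\frac{D}{4c_1c_2\ell}.
\end{equation}
This is false in general: the Appendix gives an example in which \eqref{eq:printed} exceeds $0.6$ and no weights fit the data. Theorem~\ref{thm:main} does give \eqref{eq:printed}, exactly as printed, in each of the following cases.
\begin{itemize}
\item When $c_2D\le c_1$, by the first entry of $\varepsilon$. For softplus this reads $D\le4$. Since $c_1$ is only an upper bound, every activation and every data set admit constants for which the condition holds.
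\item For arbitrary $c_1,c_2,D$, once $\ell$ exceeds a number depending only on these three, because the second entry of $\varepsilon$ decays exponentially in $\ell$. This covers all large $n$, and also all small $\delta$.
\end{itemize}

The conclusion of (c) holds in full, with a constant independent of $n$ and $\delta'$. The deduction in \cite{DG} requires $C$ to depend on $\delta$: there $1-\delta'$ is \eqref{eq:printed}, so $\ln(2n/\delta')$ grows only like $\ln\ell$ as $\delta\to0$.

\subsection{Why this proof is simpler than the available ones}
The argument of \cite{DG} follows \cite{Du}. It integrates the decay of the loss to bound the motion of the weights, perturbs the Gramian matrix, and seeks a contradiction at a first exit time. It treats only the flow. It also has a gap: the proof of its Proposition~4.5 applies a bound for one neuron to the whole vector $W$.

The simplest complete arguments known to us use a general convergence criterion, such as those of Oymak \& Soltanolkotabi~\cite[Theorem 2.1]{OS1}, Liu, Zhu \& Belkin~\cite{LZB}, Song et al.~\cite{Song} and Chatterjee~\cite[Theorems 1.1 and 1.2]{Ch}. On this route one chooses a radius, bounds the least eigenvalue on the whole ball, proves descent inside the ball, sums the lengths of the steps, and shows that the iterates never leave. Lemma~\ref{lem:monotone} keeps only the descent inequality and adds a one-step bound for the eigenvalue. It works in discrete time and is proved from scratch.

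The closest earlier argument is that of \cite{OS1}, whose potential adds a multiple of the distance travelled to $\|R\|$. Our inequality \eqref{eq:length} is the \L ojasiewicz-type length estimate behind that potential. The change is to keep the \emph{current} least singular value in it, in place of a lower bound valid on a ball. The left side then controls the loss of eigenvalue, and the length of the step cancels. We have not found the resulting monotonicity in the literature. The initial condition it leads to has the form of Kantorovich's condition for Newton's method; see Polyak \& Tremba~\cite{PT} for such conditions in underdetermined systems.

The other two steps adapt standard tools. At initialization, one mean-square estimate handles both the Gramian matrix and the residual, with no matrix concentration inequality and no union bound over entries. For positivity, Carvalho et al.~\cite{CCMO} use finite differences to treat rougher activations and pairwise non-proportional inputs. The proof in \cite{DG} restricts to a generic line, but then needs all Taylor coefficients of $\sigma'$ to be nonzero, which is not assumed. We borrow its generic line and finish with the classical Fourier proof that translates of a nonzero integrable function are linearly independent.

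\section{Preliminaries}
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Concentration inequalities}
We quote the Gaussian concentration inequality \cite[Theorem 5.5]{BLM}: if $Z$ is a standard Gaussian vector and $F$ is a real $K$-Lipschitz function, then
\begin{equation}\label{eq:gauss}
\IE\, e^{t(F(Z)-\IE F(Z))}\le e^{K^2t^2/2}\qquad(t\in\IR).
\end{equation}
The next lemma is also standard; compare \cite[Theorem 2.6]{Wa}.

\begin{lmma}\label{lem:square}
Let $v>0$, and let $\xi_1,\dots,\xi_N$ be random variables, not necessarily independent, with $\IE\cosh(t\xi_j)\le e^{vt^2/2}$ for all $t$ and $j$. Then
\[
\IP\Big[\frac1N\sum_{j=1}^N\xi_j^2\ge u\Big]\le2e^{-3u/(8v)}\qquad(u>0).
\]
\end{lmma}

\begin{proof}
Put $t=\gamma\sqrt{3/(4v)}$ and average over an independent $\gamma\sim N(0,1)$. This gives $\IE e^{3\xi_j^2/(8v)}\le\IE e^{3\gamma^2/8}=2$. By convexity, the same bound holds with $\xi_j^2$ replaced by its average over $j$. Now apply Markov's inequality.
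\end{proof}

\subsection{The Jacobian and the Gramian matrix}
Let $J(W)$ be the Jacobian of $R$. Its $i$th row is
\[
\nabla R_i(W)=\frac1{\sqrt m}\big(a_r\sigma'(w_r^Tx_i)x_i\big)_{r=1}^m .
\]
This vector has norm at most $c_1$ and is $(c_2/\sqrt m)$-Lipschitz in $W$. Summing squares over the rows gives
\begin{equation}\label{eq:J}
\|J(W)\|\le B:=c_1\sqrt n,\qquad
\|J(W)-J(W')\|\le\beta\|W-W'\|,\quad \beta:=c_2\sqrt{n/m}.
\end{equation}
The Gramian matrix is $H:=JJ^T$, and $\lambda(W)$ denotes its least eigenvalue. Each entry $H_{pq}=\langle\nabla R_p,\nabla R_q\rangle$ is $(2c_1c_2/\sqrt m)$-Lipschitz in $W$. Since $a_r^2=1$, the matrix $H$ does not depend on $a$, and $\IE H(W_0)=H^\infty$.

\section{The Gramian matrix before and during training}

We treat in turn the limiting matrix, the matrix at initialization, and its change in one step.

\begin{thm}\label{thm:positive}
If the inputs are nonzero and $x_i\neq\pm x_j$ for $i\ne j$, then $\lambda_0>0$.
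\end{thm}

\begin{proof}
For $\alpha\in\IR^n$ we have $\alpha^TH^\infty\alpha=\IE\|\sum_j\alpha_j\sigma'(z^Tx_j)x_j\|^2$. Suppose this is zero. By continuity,
\begin{equation}\label{eq:relation}
\sum_j\alpha_j\sigma'(w^Tx_j)x_j=0\qquad(w\in\IR^d).
\end{equation}
Choose $v\in\IR^d$ outside finitely many hyperplanes, so that the numbers $t_j:=v^Tx_j$ have distinct nonzero absolute values. Let $h:=\sigma'-\sigma'(0)$, which is not identically zero. Subtract \eqref{eq:relation} at $w=0$ from \eqref{eq:relation} at $w=sv$, and take the inner product with $v$:
\[
\sum_j\alpha_jt_jh(st_j)=0\qquad(s\in\IR).
\]
The even and odd parts of $h$ satisfy the same identity. Let $h_*$ be one of them that is not identically zero. Since $|h_*(s)|\le\min\{c_2|s|,2c_1\}$, the nonzero continuous function $\psi(\tau):=e^{-\tau/2}h_*(e^\tau)$ is integrable on $\IR$. With $s=e^\tau$, the identity for $h_*$ becomes
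\[
\sum_jb_j\,\psi(\tau+\ln|t_j|)=0,\qquad b_j=\pm\alpha_j|t_j|^{3/2}.
\]
Taking Fourier transforms gives $\widehat\psi(\omega)\sum_jb_je^{\mathrm i\omega\ln|t_j|}=0$. The function $\widehat\psi$ is continuous and not identically zero, so the sum vanishes on an interval. Its frequencies are distinct, so every $b_j$ is zero. Hence $\alpha=0$.
\end{proof}

\begin{thm}\label{thm:init}
Under the hypotheses of Theorem~\ref{thm:main}(b), with probability at least $1-\frac\delta n-\varepsilon$,
\[
\lambda(W_0)\ge\Big(1-\frac1{\sqrt6}\Big)\lambda_0
\qquad\text{and}\qquad
\|R(W_0)\|\le2c_1\sqrt{n\ell}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:gauss}, Lemma~\ref{lem:square} applies to the $n^2$ entries of $H(W_0)-H^\infty$ with $v=4c_1^2c_2^2/m$. Taking $u=\lambda_0^2/(6n^2)$, we get
\[
\IP\Big[\|H(W_0)-H^\infty\|_F\ge\frac{\lambda_0}{\sqrt6}\Big]
\le2\exp\Big(-\frac{m\lambda_0^2}{64c_1^2c_2^2n^2}\Big)\le2e^{-\ell}=\frac\delta n .
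\]
Outside this event the first inequality holds, since $\lambda(W_0)\ge\lambda_0-\|H(W_0)-H^\infty\|_F$.

Next fix $i$ and put $\mu:=\IE\sigma(z^Tx_i)$, so that $\mu^2\le c_3$. Averaging \eqref{eq:gauss} over the sign $a_r$ and using $\cosh s\le e^{s^2/2}$, we find
\[
\IE\, e^{ta_r\sigma(z^Tx_i)}\le\cosh(t\mu)\,e^{c_1^2t^2/2}\le e^{(c_1^2+c_3)t^2/2}.
\]
The neurons are independent, so $\IE e^{tf(W_0,x_i,a)}$ obeys the last bound too. Therefore
\[
\IE\cosh(tR_i(W_0))\le\cosh(ty_i)\,e^{(c_1^2+c_3)t^2/2}\le e^{(c_1^2+D^2)t^2/2}.
\]
Lemma~\ref{lem:square} now bounds $\IP[\|R(W_0)\|^2\ge4c_1^2n\ell]$ by the second entry of $\varepsilon$. Markov's inequality bounds it by the first, because $\IE R_i(W_0)^2=y_i^2+\IE[\sigma(z^Tx_i)^2]\le D^2$.
\end{proof}

\subsection{A monotone quantity and convergence of gradient descent}
Fix a step size $0<\eta<1/B^2$ and define
\[
\Phi(W):=\theta\lambda(W)-2\beta\|R(W)\|,\qquad\theta:=1-\eta B^2 .
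\]
The following lemma uses nothing about the network except \eqref{eq:J}.

\begin{lmma}\label{lem:monotone}
If $\Phi(W)\ge0$ and $W_+:=W-\eta\nabla L(W)$, then
\[
L(W_+)\le\big(1-2\eta\Phi(W)\big)L(W)\qquad\text{and}\qquad\Phi(W_+)\ge\Phi(W).
\]
\end{lmma}

\begin{proof}
Write $R,J,\lambda$ for the values at $W$, and $R_+,\lambda_+$ for those at $W_+$. We may assume $R\ne0$. The gradient $g:=J^TR$ satisfies $\|g\|\ge\sqrt\lambda\,\|R\|$.

We have $R_+=R-\eta\bar Jg$, where $\bar J:=\int_0^1J(W-t\eta g)\,dt$. By \eqref{eq:J}, $\|\bar J\|\le B$ and $\|\bar J-J\|\le\frac12\beta\eta\|g\|$. Also $\beta\|R\|\le\lambda\le B^2$, because $\Phi(W)\ge0$. Expanding the square gives
\begin{equation}\label{eq:descent}
\|R_+\|^2\le\|R\|^2-2\eta\|g\|^2+\eta^2\big(\beta\|R\|+B^2\big)\|g\|^2
\le\|R\|^2-2\eta\theta\|g\|^2 .
\end{equation}
The first claim follows, as $\theta\|g\|^2\ge\theta\lambda\|R\|^2\ge\Phi(W)\|R\|^2$. From \eqref{eq:descent} we also get
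\begin{equation}\label{eq:length}
\theta\sqrt\lambda\;\eta\|g\|\le\frac{\eta\theta\|g\|^2}{\|R\|}
\le\frac{\|R\|^2-\|R_+\|^2}{2\|R\|}\le\|R\|-\|R_+\| .
\end{equation}
Finally, $\sqrt\lambda=\min_{\|v\|=1}\|J^Tv\|$ is a $\beta$-Lipschitz function of $W$, so
\[
\lambda-\lambda_+\le2\sqrt\lambda\,\big(\sqrt\lambda-\sqrt{\lambda_+}\,\big)\le2\beta\sqrt\lambda\;\eta\|g\| .
\]
With \eqref{eq:length} this yields $\theta(\lambda-\lambda_+)\le2\beta(\|R\|-\|R_+\|)$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Theorem~\ref{thm:positive}.

(b) Let $\eta\le1/(10c_1^2n)$, so that $\theta\ge\frac9{10}$. On the event of Theorem~\ref{thm:init}, the width condition \eqref{eq:width} gives $2\beta\|R(W_0)\|\le4c_1c_2n\sqrt{\ell/m}<\lambda_0/2$. Hence
\[
\Phi(W_0)\ge\frac9{10}\Big(1-\frac1{\sqrt6}\Big)\lambda_0-\frac{\lambda_0}2>\frac{\lambda_0}{32}.
\]
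By Lemma~\ref{lem:monotone}, $\Phi(W_k)>\lambda_0/32$ for all $k$, and the first bound in \eqref{eq:success} follows.

The flow exists for all time, since $\nabla L$ is locally Lipschitz and the speed is at most $B\|R(W_0)\|$. Gradient descent is its Euler scheme, so taking $\eta=t/k$ and $k\to\infty$ gives the second bound in \eqref{eq:success}.

(c) Replace $c_1$ by $\max\{c_1,\sqrt2D\}$, which still bounds $|\sigma'|$, and take $\delta=\delta'/2$. Then $\ell\le2\ln(2n/\delta')$, so \eqref{eq:width} holds. Moreover $\varepsilon\le2e^{-\ell}=\delta/n$. By (b), the probability of failure is at most $2\delta/n\le\delta'$.
\end{proof}

\begin{rmrk}
The statement in \cite{DG} specifies no rate, but its proof aims at $e^{-\lambda_0t}$. The argument above gives this rate at four times the width \eqref{eq:width}. The two losses $\lambda_0/\sqrt6$ and $\lambda_0/2$ are then halved, so $\Phi(W_0)\ge\lambda_0/2$ whenever $\theta\ge0.95$.
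\end{rmrk}

\begin{rmrk}
Trained biases with standard Gaussian initialization are covered by replacing $x_i$ with $(x_i,1)/\sqrt2$ and $\sigma$ with $\sigma(\sqrt2\,\cdot)$. The new inputs are never zero or opposite. With biases, therefore, distinct inputs always give $\lambda_0>0$.
\end{rmrk}

\section{Appendix}
This section justifies the two corrections of Subsection~\ref{sub:compare}. It is not used in the proof of Theorem~\ref{thm:main}.

\subsection*{Zero and opposite inputs}
A zero input gives a zero row of $H^\infty$. If $\sigma=\tanh$ and $x_2=-x_1$, the first two rows add up to zero. In both cases $\lambda_0=0$. The next lemma describes the kernel for all distinct nonzero inputs.

\begin{lmma}
Let the inputs be distinct and nonzero, and let $h=\sigma'-\sigma'(0)$. Then $H^\infty\alpha=0$ if and only if all of the following hold:
\begin{itemize}
\item[(i)] $\sigma'(0)\sum_j\alpha_jx_j=0$;
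\item[(ii)] $\alpha_j=0$ whenever $-x_j$ is not an input;
\item[(iii)] for each pair $x_i=-x_j$, we have $\alpha_i=\alpha_j$ unless $h$ is odd, and $\alpha_i=-\alpha_j$ unless $h$ is even.
\end{itemize}
\end{lmma}

\begin{proof}
The equation $H^\infty\alpha=0$ is equivalent to \eqref{eq:relation}, which at $w=0$ is (i). Repeat the proof of Theorem~\ref{thm:positive}, choosing $v$ so that all $t_j\ne0$ and only opposite inputs share a value of $|t_j|$. The two terms of an opposite pair merge into one. Its coefficient is a nonzero multiple of $\alpha_i-\alpha_j$ for the even part of $h$, and of $\alpha_i+\alpha_j$ for the odd part. This gives (ii) and (iii).

Conversely, write $\sigma'$ as $\sigma'(0)$ plus the even and odd parts of $h$. Under (i)--(iii), each of the three contributes zero to \eqref{eq:relation}.
\end{proof}

\subsection*{A counterexample to the probability \eqref{eq:printed}}
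Take $n=d=1$, $x_1=1$, $y_1=2\cdot10^4$ and $\sigma=100\sin$. The constants
\[
c_1=c_2=200,\qquad c_3=10^4,\qquad\kappa=3\cdot10^4
\]
satisfy the hypotheses of \cite{DG}, and $D<4\cdot10^4$. Let $\delta=2e^{-2}$, so that $\ell=2$. Since $\lambda_0=10^4\,\IE\cos^2z>5000$, the right side of \eqref{eq:width} is less than $8192$, and we may take $m=10^4$. The quantity \eqref{eq:printed} exceeds $1-2e^{-2}-\frac18>0.6$. But $|f|\le100\sqrt m=10^4<y_1$ for all weights, so training never succeeds.

The cause is a mismatch of scale. Multiplying $\sigma$ and the responses by $s>0$ multiplies $c_1,c_2,D$ by $s$ and $\lambda_0$ by $s^2$. It changes neither \eqref{eq:width} nor, once $\eta$ is rescaled, the iterates. Yet it divides $D/(4c_1c_2\ell)$ by $s$. The term $D^2/(4c_1^2\ell)$ in Theorem~\ref{thm:main} does not depend on $s$, and the two terms agree at the scale where $c_2D=c_1$.

\end{document}
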